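# CONVEX KERNELS AND ALMOST EVERYWHERE CHAIN RULES: THE CRITICAL MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ward's chain rules for contingent and adjacent cones rest on hypotheses about "interior" convex kernels. We ask when the topological interiors of the kernels can be used instead, at almost every point. For epigraphs of real-valued functions on $\mathbb R^n$ with a concave modulus of continuity $m$, the rule placing a composition of adjacent cones inside a contingent cone survives this change if and only if $\int_0^1 r^{n-1}m(r)^{-n}\,dr=\infty$. When the integral converges, there is such a function $f$ for which the adjacent epiderivatives of $f$ and $-f$ are almost everywhere linear with nonzero sum. Ward's three stronger inclusions survive only for Lipschitz moduli.

**Keywords.** Adjacent cone; Chain rule; Convex kernel; Epiderivative; Modulus of continuity.

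**2020 Mathematics Subject Classification.** 49J52, 49J53, 26B05.

## 1. INTRODUCTION

Let $S$ be a subset of a real normed space, and let $x\in S$. We work with three local approximations to $S$ (see [2, 12]).

**Definition 1.1.** A vector $v$ belongs to

(a) the *contingent cone* $T(S,x)$ if $x+t_jv_j\in S$ for some $t_j\to0^+$ and $v_j\to v$;

(b) the *adjacent cone* $A(S,x)$ if for every $t_j\to0^+$ there are $v_j\to v$ with $x+t_jv_j\in S$;

(c) the cone $IT(S,x)$ if there are $t_j\to0^+$ such that, whenever $v_j\to v$, we have $x+t_jv_j\in S$ for large $j$.

For $R=T,A$, the *convex kernel* of $R$ is
$$R^\infty(S,x):=\{v\mid v+R(S,x)\subset R(S,x)\}.$$
Given relations $H:X\rightrightarrows Y$ and $G:Y\rightrightarrows Z$ with $y\in H(x)$ and $z\in G(y)$, we write $R(H)$, $R(G)$ and $R(G\circ H)$ for the cones to the graphs at $(x,y)$, $(y,z)$ and $(x,z)$. The definitions give ([12], Proposition 2.3(c))
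$$IT(G)\circ A(H)\subset T(G\circ H).\tag{1.1}$$
Building on [8, 9], Ward ([12], Theorem 2.4) proved that
$$IA^\infty(G)\circ T^\infty(H)\ne\emptyset\ \Longrightarrow\ A(G)\circ T(H)\subset T(G\circ H),\tag{1.2}$$
$$IT^\infty(G)\circ A^\infty(H)\ne\emptyset\ \Longrightarrow\ T(G)\circ A(H)\subset T(G\circ H),\tag{1.3}$$
$$IA^\infty(G)\circ A^\infty(H)\ne\emptyset\ \Longrightarrow\ A(G)\circ A(H)\subset A(G\circ H).\tag{1.4}$$
Here $IA^\infty$ and $IT^\infty$ are the interior kernels of [12, Definition 2.1]. They cannot be computed from $T$ and $A$, so one would like to use $\operatorname{int}A^\infty$ and $\operatorname{int}T^\infty$ in their place. We call the resulting statements the *kernel forms* of (1.2)–(1.4).

Let $G$ be the relation $Eg$ whose graph is the epigraph of $g:\mathbb R^n\to\mathbb R$. If $g$ is Lipschitzian, the three inclusions always hold. Otherwise a failure at one point is easy to arrange (Remark 4.3), and the question is whether the kernel forms hold almost everywhere.

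By a *modulus* we mean a concave increasing homeomorphism $m$ of $[0,\infty)$. Let $\Lambda_m$ be the class of $f:\mathbb R^n\to\mathbb R$ such that $|f(x)-f(y)|\le c\,m(\|x-y\|)$ for some $c$ and all $x,y$. Our main theorem concerns the inclusion implied by all three of the conclusions above. Its part (d) is the corresponding version of the isotone chain rule ([12], Theorem 4.7), with $g^A$ in place of $g^T$.

**Theorem 1.2.** *For a modulus $m$ and $n\ge1$, the following are equivalent.*

*(a) $\displaystyle\int_0^1\frac{r^{n-1}}{m(r)^n}\,dr=\infty$.*

*(b) For each $g\in\Lambda_m$ and almost every $y$, the cones at $(y,g(y))$ satisfy $\operatorname{int}A(Eg)\subset IT(Eg)$.*

*(c) For each $g\in\Lambda_m$, almost every $y$ has the following property. If $G=Eg$, $z=g(y)$, and $H:X\rightrightarrows\mathbb R^n$ is any relation on any normed space with $y\in H(x)$, then*
$$(\operatorname{int}A^\infty(G))\circ A^\infty(H)\ne\emptyset\ \Longrightarrow\ A(G)\circ A(H)\subset T(G\circ H).$$

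*(d) For each $q\ge2$ and $h=(h_1,\dots,h_q)$ with $h_i\in\Lambda_m$, almost every $x$ has the following property. If*
$$\operatorname{dom}h_1^{A^\infty}(x;\cdot)\cap\bigcap_{i=2}^q\operatorname{int}\operatorname{dom}h_i^{A^\infty}(x;\cdot)\ne\emptyset,\tag{1.5}$$
*then for every isotone, locally Lipschitzian $g:\mathbb R^q\to\mathbb R$ and every $v$ with all $h_i^A(x;v)$ finite,*
$$(g\circ h)^T(x;v)\le g^A\big(h(x);h_1^A(x;v),\dots,h_q^A(x;v)\big).$$

*If (a) fails, there is $f\in\Lambda_m$ such that, for almost every $x$, the function $f^A(x;\cdot)$ is linear and*
$$f^A(x;v)+(-f)^A(x;v)=v_1\qquad\forall v=(v_1,\dots,v_n).\tag{1.6}$$

For $n=1$, (a) is Osgood's condition. If $m(r)=r\log^\beta(1/r)$ near $0$, it reads $\beta\le1/n$. Thus these rules hold for log-Lipschitzian functions on the line but not in the plane, and they fail in every Hölder class of exponent less than one. The conclusion in (c) cannot be strengthened to any of Ward's three inclusions:

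**Theorem 1.3.** *Suppose that $m(r)/r\to\infty$ as $r\to0^+$. There is $g\in\Lambda_m$ such that, at $(y,g(y))$ for almost every $y$, the kernel form of each of (1.2)–(1.4) fails for $G=Eg$ and a suitable $H:\mathbb R\rightrightarrows\mathbb R^n$.*

The rules of [8, 12], like those obtained from metric subregularity in [4], concern one point at a time. The nearest almost everywhere results that we know are the theorems of Denjoy–Young–Saks type (see Zajíček [13] and its references) and the chain rule of Kolář and Maleva [7]. The former relate $f^T$ and $(-f)^T$ for arbitrary $f$ and do not involve $f^A$. The latter treats pointwise Lipschitzian outer mappings, whereas the functions covered by Theorem 1.2(c) may fail to be pointwise Lipschitzian almost everywhere (Remark 4.2). Functions that behave well only along sparse sequences of scales, as ours do, appear in Balogh and Csörnyei [3].

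The estimate behind the positive results is proved in §2, and the chain rules are deduced from it in §3. The examples are constructed in §4.

We close this section with notation. For $R=T,A,A^\infty$, the epiderivative $f^R(x;\cdot)$ is the function whose epigraph is $R(\operatorname{epi}f,(x,f(x)))$, and its domain is the set where it is less than $+\infty$. In particular,
$$f^A(x;v)=\sup_{\varepsilon>0}\,\limsup_{t\to0^+}\,\inf_{\|u-v\|\le\varepsilon}\frac{f(x+tu)-f(x)}t,$$
and $f^T$ is given by the same formula with $\liminf$. A function is *isotone* if it is nondecreasing in each variable. We give $\mathbb R^n$ the maximum norm, with closed balls $B(x,r)$. Lebesgue measure is denoted by $|\cdot|$, the distance to $F$ by $d_F$, and the average of $U$ over $B$ by $\operatorname{av}_BU$. Note that $m(r)/r$ is nonincreasing.

## 2. A ONE-SIDED LIPSCHITZ ESTIMATE

A bound on $f^A(x;w)$ says only that $f$ is small at *some* point near $x+tw$. We show that, along a sequence of scales, such bounds control $f$ at *all* nearby points.

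**Theorem 2.1.** *Assume (a) of Theorem 1.2, and let $f_1,\dots,f_q\in\Lambda_m$. For almost every $x$, and for every $w\in\bigcap_i\operatorname{int}\operatorname{dom}f_i^A(x;\cdot)$, there exist $C,\eta>0$ and $\tau_\nu\to0^+$ such that, for each $R>0$ and all large $\nu$,*
$$f_i(y+\tau_\nu u)\le f_i(y)+C\tau_\nu\qquad\forall i,\ \forall y\in B(x,R\tau_\nu),\ \forall u\in B(w,\eta).$$

This is clear for Lipschitzian functions. We may therefore assume that $m(r)/r\to\infty$ and, after scaling, that $|f_i(x)-f_i(y)|\le m(\|x-y\|)$.

We start with a standard estimate of Marcinkiewicz type (compare [11], Chapter I). For a nonempty closed set $F$ and $s,\rho>0$, let
$$F[s,\rho]:=\Big\{x\ \Big|\ d_F(x)\le\rho/2,\ \max_{B(x,s)}d_F\ge\rho\Big\}.$$

**Lemma 2.2.** $|F[s,\rho]|\le(8s/\rho)^n\,|\{\rho/2<d_F\le\rho\}|$.

*Proof.* Let $V=\{\rho/2<d_F\le\rho\}$ and $x\in F[s,\rho]$. Then $\rho\le2s$, and $d_F(y)=3\rho/4$ for some $y\in B(x,s)$. The interior of $B(y,\rho/4)$ lies in $V\cap B(x,2s)$. Hence
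$$(\rho/2)^n|F[s,\rho]|\le\int|V\cap B(x,2s)|\,dx=(4s)^n|V|.\qquad\square$$

Now fix $M\ge1$, $\eta>0$ and $w$ with $\|w\|+8\eta\le1$. Let $S=S(w,\eta,M)$ be the compact set of all $x\in B(0,M)$ such that
$$\min_{B(x+tu,\eta t)}f_i\le f_i(x)+Mt\qquad\forall i,\ \forall t\in(0,1/M],\ \forall u\in B(w,8\eta).\tag{2.1}$$
In the next proposition and its proof, $C$ denotes constants that depend only on $n$, $\eta$ and $M$.

**Proposition 2.3.** *For all $R\ge1$ and $\varepsilon>0$, there exist $\tau\in(0,\varepsilon)$ and a set $Z$ with $|Z|<\varepsilon$ such that*
$$f_i(z)\le f_i(y)+C\tau\qquad\forall i\tag{2.2}$$
*whenever $x\in S\setminus Z$, $y,z\in B(x,R\tau)$, and $z=y+2\tau u$ with $u\in B(w,\eta)$.*

*Proof.* Assume that $S\neq\emptyset$ and put $d=d_S$. Let $f$ be any of the $f_i$. The choice of $\tau$ and $Z$ will not depend on $i$.

*Step 1: a range of scales at which $S$ has few holes.* The numbers $\omega_k=2^km(2^{-k})$, $k\ge0$, are nondecreasing and tend to $\infty$. By (a), $\sum\omega_k^{-n}=\infty$. For an integer $P\ge2$, put
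$$L=2^P,\qquad N=P^{2n+1}.$$
Divide the finite interval $\{k\mid L/2<\omega_k\le L\}$ into blocks $\{a,\dots,a+5N\}$, leaving at most $5N$ integers unused. Taken over all $P$, the unused integers contribute a finite amount to $\sum\omega_k^{-n}$. So the sum of $NL^{-n}$ over all blocks diverges.

The sets
$$\Sigma=\{2^{-a-5N}<d\le2^{-a}\}$$
belonging to different blocks are disjoint and lie in one bounded set. Given $\delta>0$, there are therefore blocks with arbitrarily large $P$ for which
$$|\Sigma|\le\delta NL^{-n}.\tag{2.3}$$
Fix such a block with $2^{-N}<\min\{\varepsilon,1/M,1/(4R)\}$. Note that
$$m(r)\le Lr\qquad\forall r\ge2^{-a-5N}.\tag{2.4}$$
We will take $\tau=2^{-k}$ with $a+N\le k<a+2N$, and find $Z$ with $|Z|\le CR^n\delta$. This suffices, since $\delta$ is arbitrary.

*Step 2: the cost of one move.* We claim that for $\xi\in\mathbb R^n$, $v\in B(w,7\eta)$ and $2^{-a-4N}\le t\le1/M$,
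$$\min_{B(\xi+tv,\eta t)}f\le f(\xi)+C\big(t+L\min\{d(\xi),t\}\big).\tag{2.5}$$
Let $\rho=\min\{d(\xi),t\}$. If $d(\xi)\le\eta t$, take $e\in S$ nearest to $\xi$. Then $\xi+tv=e+tv'$ with $v'\in B(w,8\eta)$, and (2.1) bounds the minimum by $f(\xi)+m(\rho)+Mt$. If $d(\xi)>\eta t$, then $f(\xi+tv)-f(\xi)\le m(t)\le m(\rho)/\eta$. In both cases (2.5) follows, because (2.4) gives $m(\rho)\le m(t/L+\rho)\le t+L\rho$.

*Step 3: the case $n\ge2$.* We go from $y$ to $z$ in many short moves and average over the route. The resulting potential is estimated by a maximal function, in the spirit of [6].

Let $\sigma=2^{-l}$ with $a+3N\le l<a+4N$, so that $L\sigma\le\tau$. Define
$$U(\xi)=L\min\Big\{1,\ \sigma^{-1}\max_{B(\xi,\sigma)}d\Big\}\quad\text{if }d(\xi)\le2^{-a},$$
and $U(\xi)=0$ otherwise. If $1\le\lambda<L$ and $\rho=\lambda\sigma/L$, then $\rho/2\ge2^{-a-5N}$, and so $\{U>\lambda\}\subset\Sigma\cup S[\sigma,\rho]$. As $l$ varies, the sets $\{\rho/2<d\le\rho\}$ are disjoint subsets of $\Sigma$. By Lemma 2.2 and (2.3),
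$$\frac1N\sum_l|\{U>\lambda\}|\le\delta\big(NL^{-n}+8^n\lambda^{-n}\big).$$

For $1\le p\le P$, let $\Omega_p$ be the open set of all $\xi$ with $\sup_{s>0}\operatorname{av}_{B(\xi,s)}U>2^p$, and let $F_p$ be its complement. Then $F_1\subset\dots\subset F_P=\mathbb R^n$. The Hardy–Littlewood weak type inequality ([11], Chapter I), applied to $(U-2^{p-1})^+$, gives
$$|\Omega_p|\le C2^{-p}\int_{2^{p-1}}^L|\{U>\lambda\}|\,d\lambda.$$
Since $n\ge2$, it follows that
$$\frac1N\sum_l|\Omega_p|\le C\delta\big(2^{-p}NL^{1-n}+2^{-pn}\big).\tag{2.6}$$

Put $\alpha_p=(P-p+1)^{-2}$ and
$$Z=\Omega_1\cup\bigcup_{p=1}^PF_p[R\tau,\ \alpha_p2^{-p}\tau].$$
For fixed $l$ and $p$, the sets $\{\alpha_p2^{-p-1}\tau<d_{F_p}\le\alpha_p2^{-p}\tau\}$ are disjoint subsets of $\Omega_p$ as $k$ varies. By Lemma 2.2 and (2.6), the mean of $|Z|$ over all pairs $(k,l)$ is at most
$$C\delta(NL^{1-n}+1)+CR^n\delta\sum_{p=1}^P\alpha_p^{-n}\Big(2^{(p-P)(n-1)}+\frac1N\Big)\le CR^n\delta.$$
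Here we used $\sum_p\alpha_p^{-n}\le N$ and the boundedness of $P^{2n+1}2^{-P}$. Fix $k$ and $l$ with $|Z|\le CR^n\delta$.

Let $x\in S\setminus Z$ and $\xi\in B(x,R\tau)$. Then $x\in F_p$, and hence $d_{F_p}(\xi)<\alpha_p2^{-p}\tau$, for every $p$. If $s\ge d_{F_p}(\xi)$, then $\operatorname{av}_{B(\xi,s)}U\le2^{n+p}$. Using the least such $p$ for each $s=j\sigma$, we obtain
$$\sigma\sum_{j=1}^{\tau/\sigma}\operatorname{av}_{B(\xi,j\sigma)}U\le2^{n+1}\Big(\tau+\sum_p2^pd_{F_p}(\xi)\Big)\le C\tau.\tag{2.7}$$

Let $\hat f(\xi)=\min_{B(\xi,\eta\sigma)}f$. Applying (2.5) at a point where this minimum is attained gives
$$\hat f(\xi+\sigma v)\le\hat f(\xi)+C\sigma(1+U(\xi))\quad\text{if }d(\xi)\le2^{-a},\ v\in B(w,2\eta).$$
Now let $y,z,u$ be as in the statement, and let $b\in B(0,\eta)$. Go from $y$ to $z$ by $\tau/\sigma$ moves $\sigma(u+b)$, followed by $\tau/\sigma$ moves $\sigma(u-b)$. Along the way $d\le(R+1)\tau\le2^{-a}$. Since $\sigma U(y)\le\tau$, we get
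$$\hat f(z)-\hat f(y)\le C\tau+C\sigma\sum_{j=1}^{\tau/\sigma}\big[U(y+j\sigma(u+b))+U(z-j\sigma(u-b))\big].$$
The average over $b$ of the $j$th bracket is at most
$$\eta^{-n}\big(\operatorname{av}_{B(y,j\sigma)}U+\operatorname{av}_{B(z,j\sigma)}U\big).$$
So $\hat f(z)-\hat f(y)\le C\tau$ by (2.7). As $0\le f-\hat f\le m(\sigma)\le\tau$, this proves (2.2).

*Step 4: the case $n=1$.* Here (2.6) is not available. We use moves of geometrically decreasing length, together with the heavy path decomposition of a tree (compare [10]).

For $\xi\in\Sigma$, let $r(\xi)$ be the power of $2$ in $[6Ld(\xi),12Ld(\xi))$. For a half-open dyadic interval $Q$, let $3Q$ be the union of $Q$ and its two neighbors, and define
$$\beta(Q)=L\,\big|\{\xi\in\Sigma\cap3Q\mid r(\xi)=|Q|\}\big|,\qquad\gamma(Q)=\max_{\zeta\in Q}\sum_{\zeta\in Q'\subset Q}\beta(Q'),$$
where $Q'$ runs over dyadic intervals. Only finitely many $\beta(Q)$ are nonzero, and $\sum\beta(Q)=3L|\Sigma|\le3\delta N$.

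Call $Q$ *heavy* if $\gamma(Q)>|Q|$. Link each $Q$ to one of its halves on which $\gamma$ is largest. This partitions the dyadic intervals into chains, each with at most one interval of each length. If $\beta$ has sum $b$ on a chain, then $\gamma\le b$ on that chain, so its heavy members have total length at most $2b$. The heavy intervals therefore have total length at most $6\delta N$.

Let $Z$ be the union of $S[4R\tau,\tau/(12L)]$ and the closed $R\tau$-neighborhoods of the heavy intervals of length $\tau$. The sets $\{\tau/(24L)<d\le\tau/(12L)\}$ are disjoint subsets of $\Sigma$ as $k$ varies. By Lemma 2.2 and (2.3), the mean of $|Z|$ over $k$ is at most $CR\delta$. Fix $k$ with $|Z|\le CR\delta$, and let $x,y,z,u$ be as in the statement.

Choose $u_0=w\pm5\eta$ with $|u_0|\ge5\eta$. Put $t_j=2^{-j}\tau$ and $y_0=y$, and for $0\le j<P$ let $y_{j+1}$ minimize $f$ on $B(z-t_ju_0,\eta t_j)$. The center of this interval is $y_j+t_jv$, where $v=2u-u_0$ if $j=0$ and $v\in B(u_0,2\eta)$ if $j\ge1$. So (2.5) applies to each move. Also $|y_j-z|\le2t_j$, and hence $f(z)\le f(y_P)+2\tau$ by (2.4). With $\rho_j=\min\{d(y_j),t_j\}$, it follows that
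$$f(z)\le f(y)+C\tau+CL\sum_{j\in J}\rho_j,\qquad J:=\{j<P\mid L\rho_j>t_j\}.\tag{2.8}$$

For $1\le j<j'$ we have
$$|y_j-z|-|y_{j'}-z|\ge2t_j(|u_0|-\eta)-t_j(|u_0|+\eta)\ge2\eta t_j.$$
So no point lies in more than two of the intervals $I_j=B(y_j,\eta\rho_j)$, $j\in J$.

Let $\xi\in I_j$ with $j\in J$. Then $d(\xi)\ge\rho_j/2>t_j/(2L)\ge\tau/L^2$ and $|\xi-z|\le3t_j\le6Ld(\xi)$. Since $\xi\in B(x,4R\tau)$ and $x\in S\setminus Z$, we also have $d(\xi)<\tau/(12L)$. Thus $\xi\in\Sigma$ and $r(\xi)<\tau$, and $\xi\in3Q'$ for the dyadic interval $Q'\ni z$ of length $r(\xi)$. The dyadic interval $Q\ni z$ of length $\tau$ is not heavy, so
$$\eta L\sum_{j\in J}\rho_j\le L\Big|\bigcup_{j\in J}I_j\Big|\le\gamma(Q)\le\tau.$$
Together with (2.8), this proves (2.2). □

*Proof of Theorem 2.1.* Apply Proposition 2.3 with $R=\nu$ and $\varepsilon=2^{-\nu}$, and put $\tau_\nu=2\tau$. By the Borel–Cantelli lemma, the estimate in the theorem holds at almost every point of $S(w,\eta,M)$. Discard the exceptional sets for all rational triples $(w,\eta,M)$.

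Let $x$ be a remaining point, and let $w$ be interior to all the domains. The assertion is unchanged when $w$ is multiplied by a positive number, so assume that $\|w\|\le1/4$. Choose a rational $\eta\le1/16$ such that $B(w,9\eta)$ lies in all the domains, and a rational $w'\in B(w,\eta/2)$.

Apply the formula for $f_i^A$, with $\varepsilon=\eta/2$, at the points of a finite $\eta/2$-net in $B(w',8\eta)$. This shows that $x\in S(w',\eta,M)$ for some integer $M$. The estimate therefore holds for $u\in B(w,\eta/2)\subset B(w',\eta)$. □

## 3. CHAIN RULES AT ALMOST EVERY POINT

As in [12], we perturb a tangent vector in a kernel direction and then use the closedness of $T$.

**Corollary 3.1.** *Let $x,w,C,\tau_\nu$ be as in Theorem 2.1, let $\varepsilon>0$, and put $t_\nu=\tau_\nu/\varepsilon$. If $f_i^A(x;v)\le r\in\mathbb R$ and $v_\nu\to v+\varepsilon w$, then*
$$\limsup_{\nu\to\infty}\frac{f_i(x+t_\nu v_\nu)-f_i(x)}{t_\nu}\le r+C\varepsilon.$$
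*In particular, $(v,r)+\varepsilon(w,C+1)\in IT(\operatorname{epi}f_i,(x,f_i(x)))$.*

*Proof.* There are $v_\nu'\to v$ and $r_\nu\to r$ such that $y_\nu=x+t_\nu v'_\nu$ satisfies $f_i(y_\nu)\le f_i(x)+t_\nu r_\nu$. We have $\|y_\nu-x\|=O(\tau_\nu)$, and $x+t_\nu v_\nu=y_\nu+\tau_\nu u_\nu$ with $u_\nu\to w$. Now apply Theorem 2.1. □

*Proof that (a) implies (b), (c) and (d) in Theorem 1.2.* Let $y$ be a point at which the conclusion of Theorem 2.1 holds for $g$, and let $G=Eg$.

To prove (b), let $(v,r)\in\operatorname{int}A(G)$ and take $w=v$. For small $\varepsilon$ we have $(v,r)-\varepsilon(w,C+1)\in A(G)$, so $(v,r)\in IT(G)$ by Corollary 3.1.

To prove (c), take $(a,w)\in A^\infty(H)$ and $(w,b)\in\operatorname{int}A^\infty(G)$. Since $A^\infty\subset A$, the vector $w$ is interior to $\operatorname{dom}g^A(y;\cdot)$. Let $(\xi,v)\in A(H)$ and $(v,r)\in A(G)$. For each $\varepsilon>0$,
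$$(\xi+\varepsilon a,v+\varepsilon w)\in A(H),\qquad(v+\varepsilon w,r+\varepsilon(C+1))\in IT(G).$$
By (1.1), $(\xi+\varepsilon a,r+\varepsilon(C+1))\in T(G\circ H)$. Letting $\varepsilon\to0^+$ gives $(\xi,r)\in T(G\circ H)$.

To prove (d), let $x$ be a point at which the conclusion of Theorem 2.1 holds for $h_2,\dots,h_q$. Take $w$ in the set (1.5), and enlarge $C$ so that $h_1^{A^\infty}(x;w)\le C$. Put $r_i=h_i^A(x;v)$ and $r=(r_1,\dots,r_q)$. Then $h_1^A(x;v+\varepsilon w)\le r_1+C\varepsilon$. So for $t_\nu=\tau_\nu/\varepsilon$ there are $v_\nu\to v+\varepsilon w$ such that
$$h_i(x+t_\nu v_\nu)\le h_i(x)+t_\nu\big(r_i+\varepsilon(C+1)\big)$$
holds for $i=1$ and large $\nu$. By Corollary 3.1, it also holds for $i\ge2$ and large $\nu$.

Letting $\varepsilon\to0^+$ and passing to a diagonal sequence, we find $s_j\to0^+$, $u_j\to v$ and $r^j\to r$ with $h(x+s_ju_j)\le h(x)+s_jr^j$ in each coordinate. Since $g$ is isotone and locally Lipschitzian,
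$$(g\circ h)^T(x;v)\le\limsup_{j\to\infty}\frac{g(h(x)+s_jr^j)-g(h(x))}{s_j}\le g^A(h(x);r).\qquad\square$$

## 4. COUNTEREXAMPLES

Both examples are built from thin spikes that almost every point eventually avoids. The first also uses sawteeth, a device familiar from Lusin type theorems [1, 5].

Assume that $m(r)/r\to\infty$, and put
$$\sigma_k=16^{-k},\qquad r_k=m^{-1}(\sigma_k),\qquad\theta_k=(r_k/\sigma_k)^n.$$
The sequence $\theta_k$ is nonincreasing and tends to $0$. Concavity gives $r_{k+1}\le r_k/16$, and so
$$\int_{r_{k+1}}^{r_k}\frac{r^{n-1}}{m(r)^n}\,dr\ge\frac{\theta_k}{2n}.\tag{4.1}$$

We will use positive integers $N_j$ and sets of integers $K_j$ with
$$\{N_j,\dots,N_j+4j\}\subset K_j\subset[N_j,N_{j+1}),\qquad j\ge1.$$
Writing $\delta_j=\sigma_{N_j+2j}$ and $t_j=r_{N_j+3j}/j$, we require that
$$\sum_{k\in K_j}\theta_{k-j}\le2^{-7nj},\qquad m(\delta_j)\ge4^j\delta_j,\qquad4^{j+1}\sigma_{N_{j+1}}\le t_j/j.\tag{4.2}$$
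The last two conditions hold whenever $N_j$ grows fast enough. Let $K=\bigcup K_j$.

For $k\in K_j$, put $\Gamma_k=\sigma_k(\mathbb Z+\frac12)^n$, $a_k=4^j\sigma_k$ and $\rho_k=r_{k-j}$, and define
$$s_k=a_k\big(1-d_{\Gamma_k}/\rho_k\big)^+,\qquad\varphi_j=\max_{k\in K_j\text{ even}}s_k-\max_{k\in K_j\text{ odd}}s_k.$$
Since $a_k=4^{-j}m(\rho_k)$, we have $|s_k(x)-s_k(y)|\le4^{-j}m(\|x-y\|)$. The same bound holds for each of the two maxima, so $\sum\varphi_j\in\Lambda_m$. If $k<k'$ with $k\in K_j$ and $k'\in K_{j'}$, then $j'-j\le k'-k$. Hence
$$\rho_{k'}\le\rho_k,\qquad a_{k'}\le4^{k-k'}a_k.\tag{4.3}$$

Let $\psi_j(y)$ be the continuous $\delta_j$-periodic function of $y_1$ that equals $y_1$ on $[0,(1-2^{-j})\delta_j]$ and is affine on $[(1-2^{-j})\delta_j,\delta_j]$. By (4.2),
$$|\psi_j(x)-\psi_j(y)|\le\min\{2^j\|x-y\|,\delta_j\}\le2^{-j}m(\|x-y\|).$$

Let $Z_j$ be the set of all $x$ such that either $d_{\Gamma_k}(x)\le2^j\rho_k$ for some $k\in K_j$, or the fractional part of $x_1/\delta_j$ lies outside $[2^{-j},1-2^{1-j}]$. This set is $\mathbb Z^n$-periodic, and its measure in the unit cube is at most
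$$\sum_{k\in K_j}(2^{j+1}16^j)^n\theta_{k-j}+3\cdot2^{-j}\le4\cdot2^{-j}.$$
For almost every $x$, therefore, there is an odd $i$ such that $x$ belongs to $D=\mathbb R^n\setminus\bigcup_{j\ge i}Z_j$ and is a density point of $D$. We may also assume that each of the Lipschitzian functions $\varphi_j,\psi_j$ is differentiable at $x$. Fix such $x$ and $i$, and set
$$\varphi=\sum_{j\ge i}\varphi_j,\qquad\psi=\sum_{j\ge i}(-1)^j\psi_j.$$
From now on only indices $k\in K$ with $k\ge N_i$ are considered.

**Lemma 4.1.** *Let $v\in\mathbb R^n$ and $\varepsilon,R>0$.*

*(a) $\varphi(x)=0$, and $B(x+tv,\varepsilon t)$ contains a zero of $\varphi$ for all small $t$.*

*(b) For all large $k\in K$, we have $(-1)^k\varphi\ge2a_k/3$ on $\Gamma_k\cap B(x,R\sigma_k)$.*

*(c) For all large $j$, the functions $s_k$ with $k\le N_j+4j$ vanish on $B(x,Rt_j)$, and $\sum_{k\ge N_{j+1}}s_k\le2t_j/j$.*

*Proof.* Part (a) holds because $\varphi$ vanishes on $D$. For (c), note that $d_{\Gamma_k}(x)>2\rho_k$, and that $\rho_k\ge jt_j$ when $k\le N_j+4j$. The bound on the sum follows from (4.2) and (4.3).

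To prove (b), let $y\in\Gamma_k\cap B(x,R\sigma_k)$, and suppose that $s_l(y)>0$ for some $l<k$, say $l\in K_j$. Since $\Gamma_l\subset\sigma_k\mathbb Z^n$, we have $\sigma_k/2\le d_{\Gamma_l}(y)<\rho_l$. Since $d_{\Gamma_l}(x)>2^j\rho_l$, it follows that
$$(2^j-1)\rho_l<R\sigma_k<2R\rho_l.$$
This confines $l$ to a finite set independent of $k$, and then the first inequality fails for large $k$. So for large $k$ all such $s_l(y)$ vanish, and (4.3) gives $(-1)^k\varphi(y)\ge a_k-\sum_{l>k}a_l\ge2a_k/3$. □

Both proofs below use the following observation. Given $f:\mathbb R^n\to\mathbb R$, define $H_f(s)=\{y\mid f(y)\ge s\}$, with base point $(f(x),x)$. For $R=T,A$,
$$R(H_f)=\{(a,v)\mid(-f)^R(x;v)\le-a\},\qquad T(Ef\circ H_f)\subset\{(a,r)\mid a\le r\}.\tag{4.4}$$
The equality holds because the graph of $H_f$ is the image of $\operatorname{epi}(-f)$ under a linear isomorphism. The inclusion holds because $r\ge s$ whenever $r\in(Ef\circ H_f)(s)$.

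*Completion of the proof of Theorem 1.2.* Suppose that (a) fails. Then $m(r)/r\to\infty$, and $\sum\theta_k<\infty$ by (4.1). We can therefore satisfy (4.2) with
$$K_j=\{N_j,\dots,N_j+4j\}\cup\{k\in[N_j,N_{j+1})\mid k\equiv j\ (\mathrm{mod}\ 2)\}.$$
Let $f=\sum_{j\ge1}(\varphi_j+(-1)^j\psi_j)\in\Lambda_m$. This differs from $F=\varphi+\psi$ by a function differentiable at $x$. To obtain the linearity of $f^A(x;\cdot)$ and (1.6), it suffices to show that
$$F^A(x;v)=0,\qquad(-F)^A(x;v)=v_1.\tag{4.5}$$

Fix $v$ and $\varepsilon\in(0,1)$, and put $R=\|v\|+1$. Say that $t$ is in *stage* $j$ if $\sigma_{N_{j+1}+j+1}<t\le\sigma_{N_j+j}$. Call such a $t$ *late* if $t\le\sigma_{N_j+3j}$, and *early* otherwise. In stage $j$ we have $\sum_{l>j}\delta_l\le16^{-j}t$, so for $y\in B(x,Rt)$,
$$|\psi(y)-\psi(x)|\le(2^{j+1}R+1)t.\tag{4.6}$$
If $t$ is late and $j$ is large, then $Rt\le2^{-j}\delta_j$. Since $x\in D$, it follows that $\psi_l(y)-\psi_l(x)=y_1-x_1$ for $i\le l\le j$. As $i$ is odd, we have for late $t$
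$$\psi(y)-\psi(x)=\begin{cases}o(t)&\text{if $j$ is even,}\\-(y_1-x_1)+o(t)&\text{if $j$ is odd,}\end{cases}\tag{4.7}$$
uniformly on $B(x,Rt)$.

Let $k_0$ be the least integer with $\sigma_{k_0}\le\varepsilon t$, and let $j$ be large. If $t$ is early, both $k_0$ and $k_0+1$ lie in $K_j$. If $t$ is late, the one with the parity of $j$ lies in $K_j\cup K_{j+1}$. For any such $k$ we have $\sigma_k>\varepsilon t/256$, and $B(x+tv,\varepsilon t)$ contains a point $y\in\Gamma_k$. By Lemma 4.1(b) and (4.6),
$$(-1)^k\,\frac{F(y)-F(x)}t\ge\frac{4^j\varepsilon}{384}-2^{j+1}R-1\longrightarrow\infty.\tag{4.8}$$

To bound $F^A$ from above, use (4.8) with $k$ odd, unless $t$ is late in an even stage. In that case use a zero of $\varphi$ from Lemma 4.1(a), together with (4.7). This gives $F^A(x;v)\le0$. Exchanging the parities and letting $\varepsilon\to0^+$ gives $(-F)^A(x;v)\le v_1$.

For the opposite inequalities, note that $t_j$ is late in stage $j$, by (4.2). By Lemma 4.1(c) and the choice of $K_j$, we have $(-1)^j\varphi\ge-2t_j/j$ on $B(x,Rt_j)$ for large $j$. Combined with (4.7), this gives $F^A(x;v)\ge0$ along even $j$ and $(-F)^A(x;v)\ge v_1$ along odd $j$. Thus (4.5) holds.

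It remains to see that (b), (c) and (d) fail at $x$. The adjacent cones to $\operatorname{epi}f$ and $\operatorname{epi}(-f)$ are epigraphs of linear functions, so they equal their kernels. Let $v=(-1,0,\dots,0)$.

For $h=(f,-f)$ and $g(y_1,y_2)=y_1+y_2$, condition (1.5) holds, and the inequality in (d) reads $0\le-1$.

For $G=Ef$ and $H=H_f$, the hypothesis in (c) holds because $(0,0)\in A^\infty(H)$ and $(0,1)\in\operatorname{int}A^\infty(G)$. Put $r=f^A(x;v)$. By (1.6) and (4.4), $(r+1,v)\in A(H)$. So $(r+1,r)$ lies in $A(G)\circ A(H)$ but not in $T(G\circ H)$, and (c) fails.

Finally, $(v,r+\frac12)$ lies in $\operatorname{int}A(G)$, but (1.1) and (4.4) exclude it from $IT(G)$. So (b) fails. □

*Proof of Theorem 1.3.* Take $K_j=\{N_j,\dots,N_j+4j\}$. Since $\theta_k\to0$, we can satisfy (4.2). Let $g=\sum_{j\ge1}\varphi_j$ and $G=Eg$, and let $\ell$ be the derivative of $g-\varphi$ at $x$.

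Parts (a) and (c) of Lemma 4.1 give $g^A(x;\cdot)=\ell$. Part (b), used at the scales $t=\sigma_k/\varepsilon$ with $k$ of either parity, gives $g^T(x;\cdot)=(-g)^T(x;\cdot)\equiv-\infty$. Hence
$$A(G)=A^\infty(G)=\operatorname{epi}\ell,\qquad T(G)=T^\infty(G)=\mathbb R^{n+1}.$$
Both kernels contain $(0,1)$ in their interiors, so the hypotheses of the three kernel forms hold for every $H$.

For $H=H_g$, we have $(1,0)\in A(G)\circ T(H)$ and $(0,-1)\in T(G)\circ A(H)$. By (4.4), neither vector lies in $T(G\circ H)$. This disposes of (1.2) and (1.3).

For (1.4), let $y_k$ be a point of $\Gamma_k$ nearest to $x$, for each even $k\in K$. Define $H(s)=\{y_k\}$ for $a_k/2\le s\le a_k$, and $H(s)=\{x\}$ for all other $s$, with base point $(0,x)$. Since $\|y_k-x\|=o(a_k)$, we have $(1,0)\in A(G)\circ A(H)$. By Lemma 4.1(b), $g(y_k)\ge g(x)+a_k/2$ for large $k$. The sequence $3a_k/4$ then shows that $(1,0)\notin A(G\circ H)$. □

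**Remark 4.2.** Let $m$ be a non-Lipschitz modulus satisfying (a). At almost every point, the function $g$ just constructed is not pointwise Lipschitzian. It also has $IA^\infty(G)=IT^\infty(G)=\emptyset$ there, by [12, Proposition 2.2(a),(c)] and the identities $g^T=(-g)^T\equiv-\infty$. Nevertheless, Theorem 1.2(c) gives $A(G)\circ A(H)\subset T(G\circ H)$ at almost every point, for every $H$.

**Remark 4.3.** For a non-Lipschitz modulus, the exceptional set in Theorem 1.2(b) cannot be omitted. With $\omega_k$ as in §2, let $F$ be the complement of the union, over all large $k$, of the open balls with centers $(2^{-k},0,\dots,0)$ and radii $2^{-k}\omega_k^{-1/2}$. Then $g=m\circ d_F\in\Lambda_m$ and $g^A(0;\cdot)=0$. At the $k$th center, $g\ge2^{-k}\omega_k^{1/2}$. So at the origin, $(0,1)$ lies in $\operatorname{int}A(Eg)$ but not in $IT(Eg)$.

## 5. CONCLUSION

For epigraphs of functions in $\Lambda_m$, the interior kernels in (1.2)–(1.4) cannot be exchanged for the interiors of the convex kernels, even almost everywhere, unless $m$ is a Lipschitz modulus. For the common consequence $A(G)\circ A(H)\subset T(G\circ H)$, the exchange is valid almost everywhere exactly when $\int_0^1r^{n-1}m(r)^{-n}\,dr$ diverges. Our arguments use Lebesgue measure and real-valued functions on $\mathbb R^n$. They do not address more general outer relations or infinite-dimensional intermediate spaces.
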